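# Exact Gaussian Augmentation of the Softmax: Sharp Multiclass Jaakkola–Jordan Bounds and Conjugate Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian logistic regression owes much of its tractability to one identity: the logistic likelihood is a mixture of Gaussian functions of the logit. Sampling the mixing variable gives the Pólya–Gamma Gibbs sampler, and averaging over it gives the sharp quadratic bound of Jaakkola and Jordan. For three or more classes, no efficient identity of this kind has been available. Existing methods update one class at a time, approximate the softmax, or replace it.

In this work, we give such an identity for the $K$-class softmax. The Gaussians have diagonal precision, and the mixing variable can be drawn exactly with at most $4K+2$ standard Pólya–Gamma variates on average, whatever the logits. The construction has two stages:

1. A tournament between two noisy copies of the logits gives an exact mixture. For every class of probability at most $1/2$, its mean precision is within a factor 10 of the least curvature of any tangent quadratic bound.
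2. A screening step reduces this factor to $1+\varepsilon$ for all classes whose probability is below a threshold depending only on $\varepsilon$.

As applications, we obtain a variational bound that is exact at zero variance, and a two-block conjugate Gibbs sampler for softmax models with Gaussian priors. The sampler has spectral gap $\Omega(1/(1+\lambda))$, where $\lambda$ is the top eigenvalue of the prior covariance of the logits. There is no further dependence on the dimension or on $K$. In the worst case, no Gaussian augmentation of the likelihood factors improves on this by more than a logarithm.

# 1 Introduction

The softmax assigns to a logit vector $u\in\mathbb R^K$ the class probabilities
$$p_y(u)=\frac{e^{u_y}}{Z(u)},\qquad Z(u)=\sum_{k=1}^K e^{u_k}.$$
It is paired with a Gaussian prior in multinomial regression, Gaussian process classification, correlated topic models and state space models for discrete data. None of these posteriors is Gaussian.

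For two classes there is a standard remedy. The likelihood can be written as
$$p_y(u)=\int \exp\Big(a_\xi+h_\xi\cdot u-\tfrac12u^{\mathsf T}\Omega_\xi u\Big)\,\mu(d\xi)\qquad\text{for all }u,\tag{1}$$
where the latent variable $\xi$ is easy to sample given $u$ [19]. Given $\xi$, the model is linear and Gaussian. Applying Jensen's inequality to (1) yields the Jaakkola–Jordan bound [8, 12], which is the best tangent quadratic bound on the log-likelihood [7].

Extending this remedy to $K\ge3$ has remained open. The binary identity applies to one logit with the others held fixed [19], but that gives up joint conjugacy. To recover it, several works abandon the softmax in favor of stick-breaking [18], logistic-softmax [10] or one-vs-each likelihoods [21].

The difficulty is quantitative. Among independent coins with log-odds $u_k$, conditioning on exactly one head produces a softmax draw [14, 23], and rejected attempts can be kept as latent variables [20]. Together these facts give an identity of the form (1). However, it needs $2^K/K$ attempts on average at $u=0$, and arbitrarily many at other logits. Each attempt adds to $\Omega_\xi$, which loosens the resulting bound and slows the resulting sampler.

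In this work, we construct an identity (1) that needs at most two attempts on average, for every $K$ and $u$. We also determine how small $\Omega_\xi$ can be. For a class of probability $p\to0$, the optimal mean precision is
$$\frac{1+o(1)}{2\log(1/p)},$$
uniformly in $K$ and in the other logits. This is the same value as for two classes.

## 1.1 Outline

- Section 2 gives rules for building identities of the form (1) and tracking their precision.
- Section 3 presents the Tournament algorithm and a lower bound for all such identities.
- Section 4 attains the sharp constant.

Section 5 gives applications to Gibbs sampling, variational inference and majorization-minimization. Section 6 discusses related work, and Section 7 concludes. Longer proofs are in Appendix A.

## 1.2 A Worked Example

Take $K=3$ and $(e^{u_1},e^{u_2},e^{u_3})=(2,1,1)$, so that $p=(\frac12,\frac14,\frac14)$. Form two teams, each with one player per class. A player of class $k$ scores $u_k$ plus independent standard logistic noise. Call the round *decisive* if the best two of the six players are on different teams.

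Integrating over the second-best score gives the following probabilities.

| Outcome | Probability |
|---|---|
| Decisive, class 1 wins | 0.30525 |
| Decisive, class 2 wins | 0.15262 |
| Decisive, class 3 wins | 0.15262 |
| Not decisive | 0.38951 |

The first three are exactly in the ratio $2:1:1$. Indeed, once the best score of the losing team is fixed, a decisive round is one in which exactly one opponent exceeds it. Repeating rounds until one is decisive therefore samples the softmax.

The density of any transcript of this procedure is a product of binary logistic factors, and the Pólya–Gamma identity applies to each factor. Summing over the transcripts won by class $y$ gives (1).

# 2 Gaussian Representations

## 2.1 Background: Pólya–Gamma Variables

Let $\sigma(x)=1/(1+e^{-x})$, and let
$$\kappa(x)=\frac{\tanh(x/2)}{2x},\qquad \kappa(0)=\tfrac14 .$$
We use the following facts from [19]. For each $b>0$ there is a probability law $\mathrm{PG}(b,0)$ on $(0,\infty)$ such that
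$$(1+e^{x})^{-b}=2^{-b}e^{-bx/2}\int e^{-\tau x^2/2}\,\mathrm{PG}(b,0)(d\tau).\tag{2}$$
Tilting it by $e^{-\tau x^2/2}$ gives the law $\mathrm{PG}(b,x)$, which has mean $b\,\kappa(x)$. For integer $b$, a $\mathrm{PG}(b,x)$ variable is a sum of $b$ independent $\mathrm{PG}(1,x)$ variables. These can be sampled exactly in expected time bounded uniformly in $x$.

## 2.2 Definitions and Notation

Throughout, $K\ge 2$. For fixed logits $u$, we write
$$\ell_k=\log\frac1{p_k},\qquad \psi_k=\log\frac{p_k}{1-p_k},\qquad \kappa_k=\kappa(\psi_k).$$
The Taylor remainder of the log-partition function is
$$R_u(v)=\log Z(u+v)-\log Z(u)-p(u)\cdot v\ \ge 0 .$$

**Definition 1 (Representation).** A *representation* of $F:\mathbb R^K\to(0,\infty)$ is an identity $F(u)=\int e^{Q_\xi(u)}\mu(d\xi)$, valid for all $u$, where $\mu$ is $\sigma$-finite and
$$Q_\xi(u)=a_\xi+h_\xi\cdot u-\tfrac12u^{\mathsf T}\Omega_\xi u,\qquad \Omega_\xi\succeq0 .$$
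The coefficients are measurable in $\xi$. The representation is *diagonal* if every $\Omega_\xi$ is diagonal. Its *latent law* and *mean precision* are
$$P_u(d\xi)=\frac{e^{Q_\xi(u)}}{F(u)}\,\mu(d\xi),\qquad A_F(u)=\mathbb E_{\xi\sim P_u}[\Omega_\xi].$$

In (2) the linear coefficient does not depend on $\xi$. This is impossible for the softmax when $K\ge3$. It would make $\log p_y(u)-h\cdot u$ an even function, whereas its third derivative along $e_1$ at the origin is $-(K-1)(K-2)/K^3$.

The mean precision is the coefficient of a quadratic bound on the Taylor remainder. For two classes, the following observation is due to Durante and Rigon [8].

**Proposition 1.** *If a representation of $p_y$ has finite mean precision $A(u)$, then for all $v$,*
$$\tfrac12v^{\mathsf T}A(u)v-R_u(v)=\mathrm{KL}(P_u\,\|\,P_{u+v})\ \ge0 .\tag{3}$$

*Proof.* Let $g=h_\xi-\Omega_\xi u$ and $Y_v=g\cdot v-\frac12v^{\mathsf T}\Omega_\xi v$. Under $P_u$ we have $\mathbb E e^{Y_v}=p_y(u+v)/p_y(u)$. The inequality $g\cdot v\le e^{Y_v}+\frac12v^{\mathsf T}\Omega_\xi v$, applied to $\pm v$, shows that $g$ is integrable. Thus
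$$\mathrm{KL}(P_u\|P_{u+v})=\log\frac{p_y(u+v)}{p_y(u)}-\mathbb E[g]\cdot v+\tfrac12v^{\mathsf T}A(u)v .$$
This function of $v$ is minimized at $0$, so $\mathbb E[g]=\nabla\log p_y(u)=e_y-p$. Substituting gives (3). ∎

## 2.3 Rules for Atomic Functions and Their Combinations

Streeter and Dillon [22] bound Taylor remainders by starting from sharp coefficients for atomic functions and applying one rule per operation. We use the same technique, with rules that also preserve an exact mixture.

**Proposition 2.** *Each function below has a diagonal representation with the stated mean precision, provided its constituents have diagonal representations. In a mixture, we assume that $F$ is finite and that the representations depend measurably on $\alpha$.*

| Function $F$ | Mean precision $A_F$ |
|---|---|
| $e^{a+h\cdot u}$ | $0$ |
| $(1+e^{u_l-s})^{-b}$ | $b\,\kappa(u_l-s)\,e_le_l^{\mathsf T}$ |
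| $F_1F_2$ | $A_{F_1}+A_{F_2}$ |
| $\int F_\alpha\,\rho(d\alpha)$ | $F^{-1}\int F_\alpha A_{F_\alpha}\,\rho(d\alpha)$ |
| $1/(1-B)$, where $0<B<1$ | $BA_B/(1-B)$ |

*Proof.* The first row is immediate, and the second is (2). For a product, take the product measure and add the exponents. The two latent variables are then independent under $P_u$. For a mixture, adjoin $\alpha$ to the latent variable. Under $P_u$ it has law $F_\alpha(u)\rho(d\alpha)/F(u)$, and the formula follows from Tonelli's theorem. The last row follows by applying these two rules to $\sum_{r\ge0}B^r$. ∎

Shifting coordinates, or fixing some of them at constants, also preserves diagonal representations.

There is no rule for dividing by a sum such as $Z$. Instead, we will find positive functions $N$ and $B$ that have diagonal representations and satisfy $ZN+B=1$. Proposition 2 then gives
$$p_y=\frac{e^{u_y}N}{1-B},\qquad A_{p_y}=\frac{ZN\,A_N+B\,A_B}{1-B}.\tag{4}$$

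# 3 The Tournament Algorithm

## 3.1 One Round

For a level $s\in\mathbb R$, define
$$x_k=e^{u_k-s},\qquad X=\sum_k x_k,\qquad G=\prod_k\frac1{1+x_k}.$$
Note that $e^{-X}\le G\le1/(1+X)$.

Consider the round of Section 1.2 with $2K$ players. A player of class $k$ scores below $s$ with probability $1/(1+x_k)$, and has density $x_k/(1+x_k)^2$ at $s$. Fix two distinct players, of classes $k$ and $j$. The event that they finish first and second, with second score $s$, has density
$$\frac{x_k}{1+x_k}\cdot\frac{x_j}{(1+x_j)^2}\cdot G^2(1+x_k)(1+x_j)=\tfrac12\,q_{kj}(s),\qquad q_{kj}(s):=\frac{2x_kx_jG^2}{1+x_j}.\tag{5}$$

Every ordered pair of classes can be placed on different teams in two ways. It can be placed on the same team in two ways if $k\ne j$, and not at all if $k=j$. The probabilities of an indecisive and a decisive round are therefore
$$B=\sum_{k\ne j}\int q_{kj}(s)\,ds,\qquad 1-B=\sum_{k,j}\int q_{kj}(s)\,ds .\tag{6}$$
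Comparing the two sums gives $B\le\frac12$. Moreover, $\sum_kx_k=Ze^{-s}$, so
$$1-B=ZN,\qquad N=\sum_j\int\frac{2e^{-s}x_jG^2}{1+x_j}\,ds .\tag{7}$$
Both $B$ and $N$ are mixtures of products of atomic functions, so (4) applies.

## 3.2 Pseudocode and Analysis

> **Algorithm Tournament**
>
> **Input:** logits $u\in\mathbb R^K$ and a label $y$.
> **Output:** vectors $h,\omega$ defining the Gaussian factor $u'\mapsto\exp\big(h\cdot u'-\frac12\sum_l\omega_l{u'_l}^2\big)$.
>
> Set $h\leftarrow0$ and $\omega\leftarrow0$. Repeat the following.
>
> 1. For each class $l$ and each of two teams, draw the score $u_l+\eta$, with $\eta$ an independent standard logistic variable.
> 2. Let $k$ and $j$ be the classes of the best and second-best players, and let $s$ be the second-best score.
> 3. If these players are on different teams, declare the round decisive and set $k\leftarrow y$.
> 4. For each $l$, let $b_l=2+\mathbf 1\{l=j\}$, draw $\tau_l\sim\mathrm{PG}(b_l,u_l-s)$, and set
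> $$\omega_l\leftarrow\omega_l+\tau_l,\qquad h_l\leftarrow h_l+\mathbf 1\{l=k\}+\mathbf 1\{l=j\}-b_l/2+\tau_ls .$$
> 5. If the round is decisive, return $(h,\omega)$.

Step 3 overwrites the winner by the observed label. This is valid because, in a decisive round, the winner is independent of $(j,s)$. As a result, an improbable label costs no more than a probable one.

**Theorem 1.** *Equations (4)–(7) define a diagonal representation of $p_y$, and Tournament returns $h_\xi$ and the diagonal of $\Omega_\xi$ for an exact draw $\xi\sim P_u$. The number of rounds is geometric with mean at most 2, and each round uses $2K+1$ draws from $\mathrm{PG}(1,\cdot)$. The mean precision does not depend on $y$, and for all $u$ and $l$,*
$$A_{ll}(u)\le\min\{\tfrac32,\ 10\,\kappa(\ell_l)\}.$$
*In particular, $A_{ll}(u)\le10\,\kappa_l$ whenever $p_l\le\frac12$.*

The precision bound holds because the second-best score is rarely far below $\log Z$. The tournament thus finds a suitable threshold using only comparisons that themselves have Gaussian representations. The proof is in Appendix A.1.

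## 3.3 Tightness

The next theorem applies to all representations, including those that are not diagonal or cannot be sampled. Its first part is the sharpness of the binary bound [7], applied along one coordinate. Its last part shows that the required precision cannot be confined to rare values of $\xi$.

**Theorem 2.** *Fix $u$ and $l$.*

1. *If $R_u(v)\le\frac12v^{\mathsf T}Av$ for all $v$, then $A_{ll}\ge\kappa_l$.*
2. *Every representation of $p_y$ satisfies $\mathbb E_{P_u}[(\Omega_\xi)_{ll}]\ge\kappa_l$.*
3. *Every representation of $p_y$ satisfies $P_u\big((\Omega_\xi)_{ll}>1/(4|\psi_l|+12)\big)\ge\frac12$.*

The proof is in Appendix A.2.

## 3.4 Limitations

If one class has probability close to 1, its precision under Tournament is at most $3/2$ but need not be comparable to $\kappa_l$. For $K=2$, identity (2) remains preferable. A multinomial count vector is handled one trial at a time.

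One limitation is shared by all representations. With equiprobable classes, Theorem 2 forces a precision of about $1/(2\log K)$ per class, while the diagonal of the Hessian of $\log Z$ is about $1/K$.

# 4 Attaining the Sharp Constant

Tournament compares each class with a threshold about four times on average. To match Theorem 2, a rare class must be compared essentially once. We achieve this by choosing the threshold very cheaply, screening each class once, and running Tournament only on the survivors.

Fix $c\ge2$ and let $b=c^{-3}$.

**Threshold.** Draw independent scores with distribution functions $s\mapsto\sigma(s-u_k)^b$. Let $S$ be the largest score and $J$ its class. Then $S$ has distribution function $G^b$, and $(J,S)$ has density $b\,G^bx_j/(1+x_j)$.

**Screening.** Given $S=s$, include each class $k$ in a set $H$ independently with probability $x_k/(1+x_k)$. Thus $\Pr(H\mid s)=G\prod_{k\in H}x_k$.

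**Selection.** Give class $k$ the inverse-probability weight $w_k=1+x_k$, and let $W=\sum_{k\in H}w_k$. Then $\mathbb E[W\mid s]=X$. Choosing $k\in H$ with probability $w_k/W$ would only approximate the softmax. The following lemma supplies an exact correction.

**Lemma 1.** *Define*
$$\varphi(W)=\frac{c}{(c+1)(c+W)},\qquad f(H)=\frac{c}{c+W}+\frac1{c+1}\sum_{k\in H}\frac{w_k(W-w_k)}{(c+W)(c+W-w_k)},$$
*and let $\alpha_k=x_k\varphi(W)+\varphi(W-w_k)$ for $k\in H$. Then $f(H)+\sum_{k\in H}\alpha_k=1$, and*
$$X\,\mathbb E[\varphi(W)\mid s]+\mathbb E[f(H)\mid s]=1 .\tag{8}$$

*Proof.* Since $x_k=w_k-1$,
$$\alpha_k=\frac c{c+1}\cdot\frac{w_k}{c+W}\Big(1+\frac1{c+W-w_k}\Big)=\frac{w_k}{c+W}\Big(1-\frac1{c+1}\cdot\frac{W-w_k}{c+W-w_k}\Big).$$
Summing over $k\in H$ gives the first claim.

For $k\notin H$ we have $x_k\Pr(H\mid s)=\Pr(H\cup\{k\}\mid s)$. Splitting according to whether $k\in H$ therefore gives
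$$x_k\,\mathbb E[\varphi(W)\mid s]=\mathbb E[\mathbf 1\{k\in H\}\,\alpha_k\mid s].$$
Summing over $k$ proves (8). ∎

Now let
$$N=\mathbb E[e^{-S}\varphi(W)],\qquad B=\mathbb E[f(H)].\tag{9}$$
By (8), $ZN+B=1$. For fixed $s$ and $H$, the numerators in $\varphi$ and $f$ are polynomials in the $x_k$ with nonnegative coefficients. Each nonconstant factor in a denominator is a positive constant plus a sum of $x_k$ over a subset of $H$. It is therefore a partition function with one fixed logit, and Theorem 1 represents its reciprocal. So (4) applies again.

**Theorem 3.** *For every $\varepsilon>0$ there are $c\ge2$ and $p_0>0$, depending only on $\varepsilon$, with the following property. For all $K$, $y$ and $u$, the diagonal representation of $p_y$ defined by (4) and (9) satisfies*
$$\kappa_l\le A_{ll}(u)\le(1+\varepsilon)\,\kappa_l\qquad\text{whenever }p_l(u)\le p_0 .$$
*Its latent law can be sampled with an expected $O(K)$ elementary operations and Pólya–Gamma draws, some of non-integer shape.*

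At most $1/p_0$ classes are excluded, however large $K$ is. The proof is in Appendix A.3.

# 5 Applications

## 5.1 Conjugate Gibbs Sampling

Consider labels $y_1,\dots,y_n$ whose logits have a centered Gaussian prior. After a linear change of variables, we may write
$$\theta\sim\mathcal N(0,I_d),\qquad u_i=M_i\theta,\qquad \lambda=\Big\|\sum_iM_i^{\mathsf T}M_i\Big\| .$$
Thus $\lambda$ is the top eigenvalue of the prior covariance of the stacked logits. For Gaussian process classification with independent classes and a common kernel, it is the top eigenvalue of the $n\times n$ Gram matrix.

One step of our sampler has two blocks:

1. For each $i$, draw $(h_i,\omega_i)\leftarrow\mathrm{Tournament}(M_i\theta,y_i)$.
2. Draw $\theta\sim\mathcal N\big(\Lambda^{-1}\sum_iM_i^{\mathsf T}h_i,\ \Lambda^{-1}\big)$, where $\Lambda=I+\sum_iM_i^{\mathsf T}\mathrm{diag}(\omega_i)M_i$.

By Theorem 1, its invariant law is the exact posterior. There is no step size or Metropolis correction. If the prior makes the classes independent, the second block splits into $K$ independent Gaussian draws. If the prior couples the classes, they are drawn jointly.

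**Theorem 4.** *The chain on $\theta$ is reversible and positive semidefinite, and its spectral gap is at least $1/(1400(1+\lambda))$. Started from the prior, it is within $\varepsilon$ of the posterior in total variation after*
$$O\Big((1+\lambda)\big(n(\lambda+\log K)+\log(1/\varepsilon)\big)\Big)$$
*steps.*

The dependence of the gap on $\lambda$ is optimal up to a logarithm.

**Theorem 5.** *For every $n\ge1$ there is a model with $d=1$, $K=n+1$ and $\lambda=n$ with the following property. Whichever representations of the $n$ likelihood factors are used, the resulting two-block sampler has spectral gap at most $(120\log n+900)/(n+1)$.*

Both proofs are in Appendix A.4.

## 5.2 A Variational Bound That Is Exact at Zero Variance

Variational inference requires a lower bound on $\mathbb E\log p_y(U)$ for random logits $U$. Suppose $U$ has mean $m$ and coordinate variances $V_l$, with arbitrary correlations. Set
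$$x_l=e^{m_l-s},\qquad d_l=2\sqrt{x_l}\,\cosh\Big(\tfrac12\sqrt{(m_l-s)^2+V_l}\Big),\qquad \tilde q_{kj}(s)=\frac{2x_kx_j}{d_j\prod_ld_l^2},$$
and define
$$\mathcal L=\log\frac{\sum_j\int\tilde q_{yj}(s)\,ds}{1-\sum_{k\ne j}\int\tilde q_{kj}(s)\,ds}.$$
This involves two one-dimensional integrals, whose integrands cost $O(K)$ to evaluate.

**Proposition 3.** *With $\ell_l$ evaluated at $m$,*
$$\log p_y(m)-5\sum_l\kappa(\ell_l)V_l\ \le\ \mathcal L\ \le\ \mathbb E\log p_y(U)\ \le\ \log p_y(m).$$

*Proof.* Use the representation of Theorem 1. By (2), replacing $Q_\xi(m)$ with $\mathbb E\,Q_\xi(U)$ replaces each factor $1+x_l$ with $d_l\ge1+x_l$. Summing the geometric series gives
$$e^{\mathcal L}=\int e^{\mathbb E Q_\xi(U)}\mu(d\xi)=p_y(m)\,\mathbb E_{P_m}\exp\Big(-\tfrac12\sum_l(\Omega_\xi)_{ll}V_l\Big).$$
Jensen's inequality and Theorem 1 give the first inequality. The second follows from
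$$\int e^{\mathbb E[Q_\xi(U)-\log p_y(U)]}\mu(d\xi)\le\mathbb E\int\frac{e^{Q_\xi(U)}}{p_y(U)}\,\mu(d\xi)=1 .$$
The third is concavity of $\log p_y$. ∎

## 5.3 Majorization-Minimization

By Proposition 1, both representations give tangent quadratic majorizers of the cross-entropy loss. When only a majorizer is needed, the binary bounds can also be combined in closed form.

**Proposition 4.** *For all $u$ and $v$, $\;R_u(v)\le\min_{t\in\mathbb R}\sum_k\kappa_k(v_k-t)^2$.*

*Proof.* First suppose that all coordinates of $v$ have the same sign. Then so do the numbers $z_k=p_k(e^{v_k}-1)>-1$, and hence $1+\sum_kz_k\le\prod_k(1+z_k)$. Taking logarithms and using the binary bound [12],
$$R_u(v)\le\sum_kR_u(v_ke_k)\le\tfrac12\sum_k\kappa_kv_k^2 .$$
A general $v$ is the average of $2\max(v,0)$ and $2\min(v,0)$, so convexity gives $R_u(v)\le\sum_k\kappa_kv_k^2$. Finally, $R_u(v)=R_u(v-t\mathbf 1)$. ∎

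For $K=2$ this is the Jaakkola–Jordan bound. Replacing each $\kappa_k$ by its maximum $\frac14$ gives Böhning's bound [4]. By Theorem 2, every diagonal entry of its curvature matrix is within a factor 2 of the smallest possible.

# 6 Related Work

The binary augmentation is due to Polson, Scott and Windle [19], who treat the softmax one class at a time, following Holmes and Held [11]. Auxiliary mixture samplers [9] approximate the Gumbel density by a finite normal mixture. The methods of [10, 18, 21] obtain joint conjugacy by changing the likelihood.

The closest antecedents of Tournament are the description of the softmax as independent logistic coins conditioned on one head [14, 23], and augmentation by rejected proposals [20]. Bouchard [5] uses a product of logistic factors with an adjustable threshold to bound the softmax, although that bound is not exact at zero variance. Our contribution is a random threshold that keeps the identity exact and the rejection probability at most one half, together with the screening construction. We know of no earlier exact representation of the softmax with $O(K)$ sampling cost or bounded mean precision uniformly in the logits.

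For two classes, optimality of the Jaakkola–Jordan bound is studied in [1, 7]. Multiclass quadratic majorizers were given by Böhning [4], Jebara and Choromanska [13], and Browne and McNicholas [6]. The last two have point-dependent curvature, as does Proposition 4. These majorizers do not come with an exact mixture, and so do not yield a Gibbs sampler.

Lee and Zhang [17] bound the mixing time of the binary Pólya–Gamma sampler by conductance, and Theorem 4 uses the same general method. Ascolani and Zanella [2] obtain bounds in terms of $\lambda$ for binary probit regression. Johndrow, Smith, Pillai and Dunson [15] show that specific augmentations mix slowly on imbalanced data. Theorem 5 uses a similar model, but covers every Gaussian representation of the likelihood factors.

# 7 Summary and Conclusions

We have shown that the softmax is an exact mixture of diagonal Gaussian functions whose latent variable can be sampled in expected linear time. For rare classes, the mean precision can be brought arbitrarily close to the least curvature of any tangent quadratic bound. This gives joint conjugacy without altering the likelihood, a variational bound that is exact at zero variance, and a Gibbs sampler whose worst-case spectral gap is nearly optimal among Gaussian augmentations. We have not determined the best constant for classes of non-vanishing probability, and we have not evaluated the sampler empirically.

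# Appendix A: Proofs

## A.1 Proof of Theorem 1

We first record some properties of $\kappa$. Write $t^-=\max(-t,0)$.

**Lemma 2.** *The function $\kappa$ is even, is decreasing in $|x|$, and satisfies $\kappa(x)\le\min\{\frac14,\frac1{2|x|}\}$. For $\ell\ge0$ and $t\in\mathbb R$,*
$$\kappa(\ell+t)\le\kappa(\ell)\,(1+t^-/2),\tag{10}$$
$$\kappa(\ell+t)\le\kappa(\ell)\Big(1+\kappa(\ell)\big(2t^-+(t^-)^2\big)\Big).\tag{11}$$

*Proof.* The even function $1/\kappa(x)=2x\coth(x/2)$ has derivative $2(\sinh x-x)/(\cosh x-1)$. For $x>0$ this lies in $[0,2]$, because $1-e^{-x}\le x$. Together with $|\tanh|\le1$, this proves the first sentence.

It also gives $1/\kappa(\ell)\le1/\kappa(\ell+t)+2t^-$, that is,
$$\kappa(\ell+t)\le\kappa(\ell)\big(1+2t^-\kappa(\ell+t)\big).$$
Bounding the last $\kappa(\ell+t)$ by $\frac14$ gives (10), and bounding it by (10) gives (11). ∎

*Proof of Theorem 1.* The representation exists by (4)–(7). Its latent variable consists of a number $r\ge0$ of triples $(k_i,j_i,s_i)$ with $k_i\ne j_i$, a final pair $(j,s)$, and one Pólya–Gamma variable per class and round. Under $P_u$, the triples and the final pair have density
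$$\Big(\prod_{i=1}^rq_{k_ij_i}(s_i)\Big)\frac{q_{yj}(s)}{p_y(u)}=\Big(\prod_{i=1}^rq_{k_ij_i}(s_i)\Big)\sum_kq_{kj}(s).$$
By (5), this is the density of $r$ indecisive rounds followed by a decisive round whose runner-up is $(j,s)$.

Each $q_{kj}(s)$ equals $2\prod_lx_l^{\mathbf 1\{l=k\}+\mathbf 1\{l=j\}}(1+x_l)^{-b_l}$. By (2), the remaining latent variables are therefore independent, with laws $\mathrm{PG}(b_l,u_l-s)$. As a function of the argument $u'$, class $l$ contributes the exponent
$$\big(\mathbf 1\{l=k\}+\mathbf 1\{l=j\}-b_l/2\big)(u_l'-s)-\tfrac12\tau_l(u'_l-s)^2 .$$
Its linear and quadratic coefficients are those of step 4. This proves correctness. The number of rounds is geometric with mean $1/(1-B)\le2$.

Let $(J,S)$ be the class and score of the runner-up in an unconditioned round, and let $T=S-\log Z$. Then $u_l-S=-(\ell_l+T)$. The integrands of $ZN$ and $B$ together make up the law of this round, so (4) and Proposition 2 give
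$$A_{ll}=\frac{\mathbb E\big[(2+\mathbf 1\{J=l\})\,\kappa(u_l-S)\big]}{1-B}\le6\,\mathbb E\,\kappa(\ell_l+T).$$
This is at most $\frac32$, and the expression for $A_{ll}$ does not involve $y$.

The event $T\le-a$ says that at most one player exceeds the level $\log Z-a$. At this level $X=e^a$, so
$$\Pr(T\le-a)=G^2(1+2X)\le\frac{1+2X}{(1+X)^2}=1-\sigma(a)^2 .$$
Hence $\mathbb E\,T^-\le\int_0^\infty(1-\sigma(a)^2)\,da=\log2+\frac12<1.2$. By (10), $A_{ll}\le9.6\,\kappa(\ell_l)$.

Finally, if $p_l\le\frac12$ then $|\psi_l|\le\ell_l$, and so $\kappa(\ell_l)\le\kappa_l$. ∎

## A.2 Proof of Theorem 2

Write $p=p_l$ and $\psi=\psi_l$, so that $R_u(te_l)=\log(1-p+pe^t)-pt$.

*Part 1.* If $\psi\ne0$, take $t=-2\psi$. Then $1-p+pe^t=e^{t/2}$, and
$$A_{ll}\ge\frac{2R_u(te_l)}{t^2}=\frac{1-2p}{t}=\kappa(\psi).$$
If $\psi=0$, let $t\to0$.

*Part 2.* We may assume that the expectation is finite. The proof of Proposition 1, restricted to $v=te_l$, gives $R_u(te_l)\le\frac12t^2\,\mathbb E[(\Omega_\xi)_{ll}]$. Now argue as in part 1.

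*Part 3.* In the notation of Proposition 1, $\frac12(Y_{te_l}+Y_{-te_l})=-\frac12t^2(\Omega_\xi)_{ll}$. For $t>0$, Cauchy–Schwarz gives
$$\mathbb E\,e^{-t^2(\Omega_\xi)_{ll}/2}\le\frac{\sqrt{p_y(u+te_l)\,p_y(u-te_l)}}{p_y(u)}=\big(1+4p(1-p)\sinh^2(t/2)\big)^{-1/2}\le\frac{\cosh(\psi/2)}{\sinh(t/2)} .$$
Take $t=2|\psi|+6$. Since $\sinh(|\psi|+3)\ge e^{|\psi|}\sinh3\ge10e^{|\psi|}$, the right side is at most $e^{-|\psi|/2}/10$. By Markov's inequality,
$$P_u\Big((\Omega_\xi)_{ll}\le\frac1{2t}\Big)\le\frac{e^{t/4}\,e^{-|\psi|/2}}{10}=\frac{e^{3/2}}{10}<\frac12 .\qquad∎$$

## A.3 Proof of Theorem 3

The lower bound is Theorem 2. In this proof, $X$ is evaluated at the random level $S$.

**Success probability.** Since $\varphi$ is convex and $\mathbb E[W\mid s]=X$,
$$1-B=\mathbb E[X\varphi(W)]\ge\frac c{c+1}\,\mathbb E\,\frac X{c+X}.$$
The variable $X$ is decreasing in $S$, and $G\ge e^{-X}$ at every level. Hence $\Pr(X\le c^2)\le1-e^{-bc^2}\le1/c$. It follows that
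$$1-B\ge\Big(\frac c{c+1}\Big)^2\Big(1-\frac1c\Big)\ge\Big(1-\frac1c\Big)^3 .\tag{12}$$

**Precision.** Both $N$ and $B$ are mixtures over $(j,s,H)$, and every term contains the density
$$\frac{b\,x_j}{1+x_j}\,G^{1+b}\prod_{k\in H}x_k .$$
On coordinate $l$, this factor has mean precision $(1+b+\mathbf 1\{j=l\})\,\kappa(u_l-s)$, which does not depend on $H$. By (8), its contribution to $ZNA_N+BA_B$ is its expectation over $(J,S)$.

By Theorem 1 and Proposition 2, the factors $\varphi(W)$ and $f(H)$ have mean precision at most $\frac32\mathbf 1\{l\in H\}$ and $3\cdot\mathbf 1\{l\in H\}$ on coordinate $l$, respectively. We have $f\le1$. Also, conditioning on $l\in H$ stochastically increases $W$, and $\varphi$ is decreasing. So (8) gives
$$\mathbb E[X\varphi(W)\mathbf 1\{l\in H\}\mid s]\le\Pr(l\in H\mid s).$$
Equation (4) now yields
$$(1-B)A_{ll}\le(1+b)\,\mathbb E\,\kappa(u_l-S)+\tfrac14\Pr(J=l)+\tfrac92\Pr(l\in H).\tag{13}$$

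Write $\ell=\ell_l$ and $T=S-\log Z$. Since $G\le1/(1+X)$, we have $\Pr(T\le-a)\le e^{-ba}$. Thus $\mathbb E[2T^-+(T^-)^2]\le4/b^2$, and (11) gives
$$\mathbb E\,\kappa(u_l-S)\le\kappa(\ell)\Big(1+\frac2{b^2\ell}\Big).$$

At the level $s_0=\log Z-\ell/2$ we have $x_l=e^{-\ell/2}$. Splitting according to whether $S\le s_0$,
$$\Pr(l\in H)\le e^{-b\ell/2}+e^{-\ell/2},\qquad \Pr(J=l)\le e^{-b\ell/2}+\int_{s_0}^\infty b\,x_l\,ds .$$
Both are at most $2e^{-b\ell/2}$. Combining these estimates with (12) and (13),
$$A_{ll}\le\Big(1-\frac1c\Big)^{-3}\Big[(1+b)\Big(1+\frac2{b^2\ell}\Big)\kappa(\ell)+10\,e^{-b\ell/2}\Big].$$

The right side depends only on $c$ and $\ell$. Divided by $\kappa(\ell)$, it tends to $(1-1/c)^{-3}(1+c^{-3})$ as $\ell\to\infty$. Choose $c$ so that this limit is below $1+\varepsilon$, and then choose $p_0\le\frac12$ small enough. Since $\kappa(\ell_l)\le\kappa_l$ for $p_l\le\frac12$, the upper bound follows.

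**Sampling.** Draw $(J,S,H)$. With probability $f(H)$, record it as a term of $B$ and repeat. Otherwise stop, selecting $k\in H$ with overall probability $\alpha_k$. Then delete $k$ from $H$ with probability $\varphi(W-w_k)/\alpha_k$.

As in the proof of Lemma 1, given $s$, the probability of stopping at $k$ with final set $H'$ is $x_k\Pr(H'\mid s)\varphi(W')$, where $W'$ is the weight of $H'$. This holds whether or not $k\in H'$. Summing over $k$ and multiplying by the density of $(J,S)$ gives the integrand of $ZN$. The recorded sequence therefore has the law prescribed by (4).

The remaining latent variables are drawn as in the proof of Proposition 2. Each round needs $K$ Pólya–Gamma draws, at most two calls to Tournament, and the selection of a summand of $f$ and of a monomial from each factor in its numerator. This takes $O(K)$ expected work. By (12), the expected number of rounds is at most 8. ∎

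## A.4 Proofs of Theorems 4 and 5

Let $\nu$ be the posterior, let $\xi=(\xi_1,\dots,\xi_n)$, and let $\mathsf P$ be the transition operator on $\theta$. For any choice of representations, $\mathsf Pf=\mathbb E[\mathbb E[f\mid\xi]\mid\theta]$. So $\mathsf P$ is self-adjoint and positive semidefinite on $L^2(\nu)$, and
$$\mathrm{gap}=\inf_f\frac{\mathbb E\,\mathrm{Var}(f(\theta)\mid\xi)}{\mathrm{Var}_\nu f}.\tag{14}$$

We use two published results.

**Isoperimetry [3].** Suppose $\nu\propto e^{-U}$ with $\nabla^2U\succeq I$. Then the open $\delta$-neighborhood of a set $E$ has measure at least $\Phi(\Phi^{-1}(\nu(E))+\delta)$, where $\Phi$ is the standard normal distribution function. Since $\Phi'\ge\frac34\min(\Phi,1-\Phi)$, every measurable partition $E_1,E_2,E_3$ with $\mathrm{dist}(E_1,E_2)\ge\delta$ satisfies
$$\nu(E_3)\ge\tfrac34\,\delta\,\min\{\nu(E_1),\nu(E_2)\}.\tag{15}$$

**Cheeger's inequality [16].** Let $\mathcal F(E)=\int_E\mathsf P(\theta,E^c)\,\nu(d\theta)$. If a reversible chain has $\mathcal F(E)\ge\gamma\,\nu(E)$ whenever $\nu(E)\le\frac12$, then its gap is at least $\gamma^2/2$.

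*Proof of Theorem 4.* If $\lambda=0$, the chain draws independent samples, so assume $\lambda>0$. By (3), $R_u\ge0$ and $A\preceq\frac32I$, the laws of $\xi$ given $\theta$ and given $\theta'$ have KL divergence at most
$$\tfrac34\sum_i\|M_i(\theta-\theta')\|^2\le\tfrac34\lambda\|\theta-\theta'\|^2 .$$
Let $\delta=\sqrt{2/(3\lambda)}$. By Pinsker's inequality and data processing, $\mathsf P(\theta,\cdot)$ and $\mathsf P(\theta',\cdot)$ are within $\frac12$ in total variation whenever $\|\theta-\theta'\|\le\delta$.

Fix $E$ with $\nu(E)\le\frac12$, and define
$$E_1=\{\theta\in E:\mathsf P(\theta,E^c)<\tfrac14\},\qquad E_2=\{\theta\in E^c:\mathsf P(\theta,E)<\tfrac14\}.$$
Then $\mathrm{dist}(E_1,E_2)\ge\delta$. Let $E_3$ be the rest of the space, and recall that $\mathcal F(E)=\mathcal F(E^c)$.

If $\nu(E_1)\le\nu(E)/2$ or $\nu(E_2)\le\nu(E^c)/2$, then $\mathcal F(E)\ge\nu(E)/8$. Otherwise we use (15), which applies because the likelihood is log-concave:
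$$2\mathcal F(E)\ge\tfrac14\nu(E_3)\ge\tfrac3{32}\,\delta\,\nu(E).$$
Cheeger's inequality gives
$$\mathrm{gap}\ge\min\Big\{\frac1{128},\frac3{4096\lambda}\Big\}\ge\frac1{1400(1+\lambda)} .$$

For the mixing time, let $L\le1$ be the likelihood and $\nu_0$ the prior. Then
$$1+\chi^2(\nu_0\|\nu)=\mathbb E_{\nu_0}[L]\,\mathbb E_{\nu_0}[1/L]\le\mathbb E_{\nu_0}[1/L].$$
The function $\log(1/L)$ is $\sqrt{2n\lambda}$-Lipschitz, because $\|e_y-p\|^2\le2$. Each logit has prior variance at most $\lambda$, so Jensen's inequality bounds the prior mean of $\log(1/L)$ by $n(\log K+\lambda/2)$. Gaussian concentration gives
$$\log\mathbb E_{\nu_0}[1/L]\le n(\log K+3\lambda/2).$$
After $t$ steps, the total variation distance is at most $(1-\mathrm{gap})^t\sqrt{\chi^2(\nu_0\|\nu)}$, which proves the claim. ∎

*Proof of Theorem 5.* Take $\theta\sim\mathcal N(0,1)$, with $u_i=\theta e_1\in\mathbb R^{n+1}$ and $y_i=2$ for all $i$. Then $\lambda=n$ and $\psi_1=\theta-\log n$.

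The density $d\nu/d\nu_0$ is proportional to $(1+e^\theta/n)^{-n}$. This function is at most 1 everywhere, and at least $1/e$ for $\theta\le0$. Hence $d\nu/d\nu_0\le2e$ everywhere, and $d\nu/d\nu_0\ge1/e$ for $\theta\le0$. It follows that
$$\mathbb E_\nu|\theta|\le2e\sqrt{2/\pi}<4.5,\qquad \mathrm{Var}_\nu\,\theta\ge\frac{1-2/\pi}{2e}>\frac1{15}.$$

Given $\xi$, the variable $\theta$ is Gaussian with variance $1/(1+\sum_i(\Omega_{\xi_i})_{11})$. Given $\theta$, the $\xi_i$ are independent. Let $a=1/(4|\psi_1|+12)$, and let $D$ count the indices $i$ with $(\Omega_{\xi_i})_{11}>a$. By part 3 of Theorem 2, $D$ stochastically dominates a $\mathrm{Binomial}(n,\frac12)$ variable. Since $a\le1$,
$$\mathbb E\big[\mathrm{Var}(\theta\mid\xi)\,\big|\,\theta\big]\le\frac1a\,\mathbb E\Big[\frac1{1+D}\,\Big|\,\theta\Big]\le\frac{2(4|\theta|+4\log n+12)}{n+1}.$$
Averaging over $\nu$ and taking $f(\theta)=\theta$ in (14) gives
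$$\mathrm{gap}\le\frac{30(4\log n+30)}{n+1}=\frac{120\log n+900}{n+1}.\qquad∎$$
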